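# Universality and rigidity of margin-closed vector autoregressive time series models

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian vector autoregressive (VAR) model is margin-closed if specified sub-processes are again finite-order autoregressions. Such models can be fitted margins first, but the existing construction leaves only one free cross-correlation for each pair of series. We ask whether a higher joint order removes this limitation, so that a VAR analogue of Sklar's theorem holds. The answer depends on which margins are closed. If they are the constraint sets of a regular vine, then margin-closed VAR models with exactly the prescribed autoregressive margins are dense among Gaussian processes with those margins. If all pairs and triples are closed, this is impossible in high dimensions, whatever the joint order. Either the coherency matrix satisfies one fixed polynomial equation at every frequency, or the number of autoregressive roots of each bivariate margin is at most a constant times the univariate order. Thus prescribed margins, closure under all margins and arbitrary dependence are compatible two at a time, but not together. A similar obstruction appears in dimension four, when one series is added to a fitted model.

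## 1 Introduction

Copula modelling rests on Sklar's theorem: margins can be chosen first, and any dependence structure can then be attached to them. For time series one would like to do the same with marginal *processes*. An autoregression would be fitted to each series, possibly after transformation to normal scores as in Biller and Nelson (2003), and the fitted models would then be joined in a VAR model. The difficulty is that the margins of a VAR process generally have moving average terms (Lütkepohl, 1984).

Zhang, Joe and Nolde (2022) introduced margin-closed VAR($k$) models, whose sub-processes are again VAR($k$), and gave sufficient conditions for this property. Zhang, Joe and Nolde (2023) used models closed under all margins in a regime-switching setting. With univariate AR($k$) margins, these constructions have one free cross-correlation for each pair of series. This is parsimonious, but falls far short of the freedom in Sklar's theorem.

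The goal of this paper is to determine whether the restriction comes from closure itself, or only from tying the joint order to the marginal order. We allow any finite joint order and consider three requirements:

- (P) the univariate margins are prescribed autoregressions;
- (C) every sub-process is a finite-order VAR;
- (U) every Gaussian dependence structure can be approximated.

The models of Zhang et al. (2022) satisfy (P) and (C). A short argument shows that (C) and (U) are compatible. We prove that (P) and (U) are compatible, even with closure on all $d(d+1)/2$ sets of a regular vine (Theorem 1). The main result, Theorem 3, shows that in high dimensions the three requirements are incompatible, already when (C) is imposed only on pairs and triples. Its proof needs a very large dimension $d$. Theorem 2 gives an obstruction of the same kind for $d=4$ when a trivariate margin is held fixed.

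Related work has different aims. Vine copula time series (Brechmann and Czado, 2015; Nagler, Krüger and Min, 2022) place a vine on individual observations, whereas here the vine is on whole series. Crane, Holroyd and Russell (2026) study Markov couplings of discrete Markov chains. We know of no earlier result on what margin-closed VAR models with prescribed margins can approximate.

Several of our tools are borrowed. The positive result combines the partial correlation vine of Bedford and Cooke (2002) with pairs of filters satisfying $|a|^2-|b|^2=1$, familiar from the nonlinear Fourier transform (Tao and Thiele, 2012). The negative results use Runge's method from Diophantine geometry; see Levin (2008) for its higher-dimensional form. Corvaja and Zannier (2010) and Rousseau, Turchet and Wang (2021) treat related divisibility problems. Counting the conditions on an auxiliary polynomial by a concentration inequality is a device from Roth (1955).

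Section 2 sets up the spectral notation. Section 3 contains the theorems. Section 4 gives an unconstrained parameterization, Section 5 has examples, and Section 6 discusses what remains open. The longer proofs are in the Appendix.

## 2 Gaussian VAR processes and spectral densities

Let $\mathcal W$ denote the matrix functions $A(z)=\sum_{h\in\mathbb Z}A_hz^h$ on the unit circle $z=e^{\mathrm i\omega}$ that have real coefficients and $\|A\|=\sum_h\|A_h\|<\infty$. Put $A^*(z)=A(1/z)^T$, which is the conjugate transpose on the circle. By Wiener's lemma, a pointwise invertible member of $\mathcal W$ has its inverse in $\mathcal W$.

Let $\{Z_t\}$ be a centered stationary Gaussian process in $\mathbb R^d$, and put
$$f(z)=\sum_h \operatorname{Cov}(Z_{t+h},Z_t)\,z^h .$$
Throughout, a *density* is such an $f$ that belongs to $\mathcal W$ and is positive definite on the circle. With $B$ the backshift operator, the filtered process $A(B)Z_t$ has spectral density $AfA^*$. The sub-process $Z_S$ with indices in $S$ has the principal submatrix $f_S$ as its density.

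The *coherency matrix* $C(z)$ has entries $C_{ij}=f_{ij}/\sqrt{f_{ii}f_{jj}}$, and $|C_{ij}|^2$ is the *squared coherence*. Once the univariate margins are fixed, $C$ plays the role of the copula.

We use two factorization theorems.

**(F1)** Every density $g$ has a unique factorization $g=aa^*$ in which $a,a^{-1}\in\mathcal W$ contain no negative powers of $z$ and $a(0)$ is symmetric positive definite. The factor depends continuously on $g$, and it is a polynomial if $g$ is a Laurent polynomial. The same holds for $g=a^*a$. See Clancey and Gohberg (1981).

**(F2)** A real Laurent polynomial matrix that is positive semidefinite of rank $r$ on the circle equals $U^*U$ for a real Laurent polynomial matrix $U$ with $r$ rows. See Ephremidze and Lagvilava (2010, Theorem 1); their uniqueness statement allows real coefficients to be chosen.

By (F1), $Z_S$ is a finite-order VAR if and only if $f_S^{-1}$ is a Laurent polynomial. In that case let
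$$P_S=\det f_S^{-1},$$
and let $n_S$ be the highest power of $z$ in $P_S$. Since $P_S(1/z)=P_S(z)$, this is a polynomial of degree $n_S$ in $\cos\omega$. The integer $n_S$ is the number of autoregressive roots of $Z_S$, that is, the degree of $\det(I-\Phi_1z-\cdots-\Phi_pz^p)$. We write $n_i,n_{ij},n_{ijl}$ for small sets, and AR($k$) means order at most $k$.

For a bivariate VAR margin with AR($k$) components,
$$1-|C_{ij}|^2=P_iP_j/P_{ij}. \tag{1}$$
So $|C_{ij}|^2$ is a ratio of polynomials in $\cos\omega$ of degree at most $\max(n_{ij},2k)$. A bound on $n_{ij}$ therefore limits how the dependence can vary with frequency.

## 3 Closure under margins with unrestricted joint order

Section 3.1 defines closure and shows why fixed margins matter. Section 3.2 treats closure along a vine, and Section 3.3 treats closure under all margins.

### 3.1 Property of closure under margins

A density is *closed on* $S$ if $Z_S$ is a finite-order VAR. It is *closed under all margins* if it is closed on every nonempty $S$. Taking the largest of the orders involved, this is closure in the sense of Zhang et al. (2022) at some common order.

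If the univariate orders may grow, closure under all margins does not restrict approximation.

**Proposition 1.** *Every density is a limit in $\mathcal W$ of densities closed under all margins.*

*Proof.* By truncating $f^{-1}$, we may assume that it is a Laurent polynomial. Let $P$ be the product of its principal minors, which is positive on the circle. Each $f_S^{-1}$ is a Schur complement of $f^{-1}$, so $Pf_S^{-1}$ is a Laurent polynomial. Let $s_N$ be the truncation of $1/P$ to lags $|h|\le N$. For large $N$, the function $f/(s_NP)$ is a density closed under all margins, and it converges to $f$. ∎

This construction changes the margins and inflates their orders. The following example shows what can happen if they are held fixed.

**Example 1.** Let $Z_1,Z_2,Z_3$ be standard white noises, with $Z_1$ independent of $Z_2$. Put $x_i=f_{i3}f_{3i}$. Closure under all margins requires
$$\frac1{1-x_1},\qquad \frac1{1-x_2},\qquad \frac1{1-x_1-x_2}$$
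to be polynomials in $\cos\omega$. If neither $x_1$ nor $x_2$ is constant, both tend to $1$ as $z\to\infty$. The third polynomial then tends to $-1$, and so equals $-1$. This is impossible because it is positive on the circle. Hence one of the two coherences is constant, whatever the joint order.

### 3.2 Closure along a vine

#### 3.2.1 Two sub-processes

Two VAR processes can be filtered to standard white noises $\xi_t$ and $\eta_t$, so it is enough to couple these. We use the regression
$$a(B)\eta_t=b(B)\xi_t+\epsilon_t,\qquad aa^*=I+bb^*, \tag{2}$$
where $\epsilon_t$ is a standard white noise independent of $\xi$. The two-sided filter $b$ is arbitrary. The filter $a$ is determined by (F1), and it keeps $\eta$ white.

**Lemma 1.** *The map $b\mapsto c=a^{-1}b$ is a homeomorphism from the members of $\mathcal W$ of a given size onto those $c$ for which $g=\begin{pmatrix}I&c^*\\c&I\end{pmatrix}$ is a density. Moreover,*
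$$g^{-1}=\begin{pmatrix}I&0\\0&0\end{pmatrix}+(-b,\ a)^*(-b,\ a). \tag{3}$$

*Proof.* From (2), $I-cc^*=(a^*a)^{-1}$. So $g$ is positive definite, and block inversion gives (3).

Conversely, given $c$, factor $(I-cc^*)^{-1}=a^*a$ by (F1) and put $b=ac$. Then $aa^*-bb^*=a(I-cc^*)a^*=I$. By uniqueness and continuity in (F1), the two maps are continuous and mutually inverse. ∎

The next lemma conditions on a third sub-process. Matrices are padded with zeros where necessary.

**Lemma 2.** *Let $D,E_1,E_2$ be disjoint, with $D$ possibly empty. Let $f_{D\cup E_1}$ and $f_{D\cup E_2}$ be densities with the same margin $f_D$. For $\nu=1,2$, suppose that $U_\nu\in\mathcal W$ has $|E_\nu|$ rows and*
$$U_\nu^*U_\nu=f_{D\cup E_\nu}^{-1}-f_D^{-1}. \tag{4}$$
*Then*
$$f_{D\cup E_1\cup E_2}^{-1}=f_{D\cup E_1}^{-1}+(aU_2-bU_1)^*(aU_2-bU_1) \tag{5}$$
*defines a homeomorphism between filters $b\in\mathcal W$ and densities having the two given margins.*

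*Proof.* Put $M_\nu=(-f_{E_\nu D}f_D^{-1},\ I)$ and $G_\nu=f_{E_\nu}-f_{E_\nu D}f_D^{-1}f_{DE_\nu}$. The right side of (4) is $M_\nu^*G_\nu^{-1}M_\nu$, which has rank $|E_\nu|$. Thus $U_\nu$ and $M_\nu$ have the same kernel, and $U_\nu=K_\nu M_\nu$ with $K_\nu^*K_\nu=G_\nu^{-1}$.

It follows that $\xi=U_1(B)Z$ and $\eta=U_2(B)Z$ are standard white noises independent of $Z_D$. Their cross-spectrum is
$$c=K_2\,(f_{E_2E_1}-f_{E_2D}f_D^{-1}f_{DE_1})\,K_1^*,$$
an invertible affine function of the unspecified block $f_{E_2E_1}$.

The filter $Z\mapsto(Z_D,\xi,\eta)$ is invertible. So the completed matrix is a density exactly when $g$ is, and its inverse is
$$f_D^{-1}+(U_1^*,U_2^*)\,g^{-1}\,(U_1^*,U_2^*)^* .$$
Now apply Lemma 1. ∎

#### 3.2.2 Multiple sub-processes

By a *vine* on $\{1,\dots,n\}$ we mean a family $\mathcal V$ of subsets that contains the singletons and the full set and has the following property. Each $W\in\mathcal V$ with $|W|\ge2$ contains a *conditioned pair* $\{i,j\}$ such that:

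1. $W\setminus\{i\}$, $W\setminus\{j\}$ and, if nonempty, $W\setminus\{i,j\}$ belong to $\mathcal V$;
2. every member of $\mathcal V$ containing both $i$ and $j$ contains $W$.

The constraint sets of a regular vine (Bedford and Cooke, 2002), together with the singletons, form such a family. For the D-vine, $\mathcal V$ consists of all intervals, and the conditioned pair consists of the two endpoints.

**Theorem 1.** *Let $\{S_1,\dots,S_n\}$ be a partition of $\{1,\dots,d\}$, and let $\mathcal V$ be a vine on $\{1,\dots,n\}$. Let $f$ be any density that is closed on each $S_i$. For every $L\ge0$ and $\varepsilon>0$ there is a density $\tilde f$ such that:*

1. *$\tilde f_{S_i}=f_{S_i}$ for all $i$;*
2. *$\|\tilde f-f\|<\varepsilon$, and the autocovariance matrices of $\tilde f$ and $f$ agree at all lags $|h|\le L$;*
3. *$\tilde f$ is closed on $\bigcup_{i\in W}S_i$ for every $W\in\mathcal V$. In particular, $\tilde f$ is a finite-order VAR density.*

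Thus, if finitely many cross-covariances are compatible with given VAR margins in some density, they are attained exactly by a margin-closed VAR model with those margins.

### 3.3 Closure under all margins

A vine contains only $d-1$ of the pairs of $d$ series and $d-2$ of the triples. We now require closure on all sets of size at most three. Nothing is assumed about larger sets.

A *cycle product* is $C_{i_1i_2}C_{i_2i_3}\cdots C_{i_si_1}$, with distinct indices. Call $f$ *non-degenerate* if:

- no $C_{ij}$ vanishes identically; and
- no cycle product of length three or four is identically a product of at most four factors, each a squared coherence or its reciprocal. The empty product $1$ is included.

After denominators are cleared, this excludes finitely many nontrivial polynomial identities in the entries of $C$.

**Theorem 2.** *There is an absolute constant $K$ with the following property. Let $d=4$, and let $f$ be non-degenerate, with AR($k$) margins, and closed on all pairs and triples. Then*
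$$n_{i4}\le K\,(k+n_{12}+n_{13}+n_{23}),\qquad i=1,2,3 .$$

So the complexity of the dependence between a new series and three fitted series is limited by the fitted model and the univariate orders.

One might hope to escape this by refitting all the cross-dependence at once. The main theorem shows that this fails in high dimensions.

**Theorem 3.** *For each $d\ge10^7$ there is a nonzero polynomial $\mathcal Q$ with integer coefficients in the $d(d-1)$ off-diagonal entries of a matrix, depending only on $d$, with the following property. Let $f$ have AR($k$) margins and be closed on all pairs and triples. If $\mathcal Q(C(z))\ne0$ at even one point of the unit circle, then*
$$n_{ij}\le10^5k\qquad\text{for all } i\ne j .$$

The bound does not involve the orders of the multivariate margins or of the joint model. For white noise margins, it says that either $\mathcal Q(C)\equiv0$ or all squared coherences are constant.

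An exceptional set is needed. For example, a collection of independent bivariate models of the form (2) is closed under all margins, and its $n_{ij}$ can be arbitrarily large.

The proof compares zeros and poles. Closure forces the determinants of the $2\times2$ and $3\times3$ principal blocks of the standardized density to have all their zeros, apart from $O(k)$ of them, at $z=0$ and $z=\infty$. It also forces a balance between these zeros and the poles of the entries. We construct a polynomial in the entries that has more zeros than poles when some $n_{ij}$ is large, and so must vanish identically.

**Corollary 1.** *Let $d\ge10^7$ and fix $k$. Let $\mathcal C_k$ be the class of densities that have AR($k$) margins and are closed on all pairs and triples. Suppose that a density $f$ is a limit of members of $\mathcal C_k$ in Lebesgue measure on the circle. Then either $\mathcal Q(C)\equiv0$, or every squared coherence of $f$ is a ratio of polynomials in $\cos\omega$ of degree at most $10^5k$.*

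*For any prescribed AR($k$) margins, such limits form a nowhere dense subset, in $\mathcal W$, of the densities with those margins.*

The Kullback–Leibler divergence rate between Gaussian processes with densities $g$ and $f$ is
$$\frac1{4\pi}\int_{-\pi}^{\pi}\{\operatorname{tr}(f^{-1}g)-\log\det(f^{-1}g)-d\}\,d\omega .$$
For fixed $f$, convergence of this rate to zero, in either order of the arguments, forces $g\to f$ in measure. Hence, for an open dense set of targets, the rate is bounded away from zero over all of $\mathcal C_k$.

The same limiting argument applies to Theorem 2. Fix the trivariate margin and $k$. Then every non-degenerate limit of closed extensions has rational squared coherences of bounded degree.

## 4 Parameterization and estimation

For univariate margins, the models of Theorem 1 have an explicit form. Write $f_{ii}^{-1}=\phi_i\phi_i^*$, where $\phi_i$ is the scaled autoregressive polynomial. Start from $U_{i|\emptyset}=\phi_ie_i^T$, with $e_i$ the $i$th unit vector.

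For each $W\in\mathcal V$ with $|W|\ge2$, order its conditioned pair as $(i,j)$ and put $D=W\setminus\{i,j\}$. Choose a scalar filter $b_W$, let $a_W$ be given by (2), and set
$$U_{j|D\cup\{i\}}=a_WU_{j|D}-b_WU_{i|D},\qquad U_{i|D\cup\{j\}}=a_W^*U_{i|D}-b_W^*U_{j|D}. \tag{6}$$

**Proposition 2.** *The recursion (6), with $f_W^{-1}=f_{D\cup\{i\}}^{-1}+U_{j|D\cup\{i\}}^*U_{j|D\cup\{i\}}$, gives a bijection between families $(b_W)$ of scalar members of $\mathcal W$ and densities with the given margins. If every $b_W$ is a Laurent polynomial, the density is closed on $\mathcal V$.*

*Proof.* If $D\ne\emptyset$, the conditioned pair of $D\cup\{i\}$ contains $i$. Otherwise it would lie in the smaller member $D$, contrary to the definition of a vine. So $U_{i|D}$, and likewise $U_{j|D}$, has already been defined.

For scalars, (3) can also be written as $g^{-1}=\operatorname{diag}(0,1)+(a^*,-b^*)^*(a^*,-b^*)$. Thus both filters in (6) satisfy (4) at the next level. Each pair of indices is the conditioned pair of exactly one $W$, so induction with Lemma 2 gives the bijection. The last assertion follows from (F1) and (5). ∎

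The coefficients of the $b_W$ are unrestricted real numbers. Stationarity, positive definiteness and closure hold for all their values.

This suggests a multi-stage procedure.

**Step 1.** Fit the univariate distributions, transform to normal scores, and fit each $\phi_i$.

**Step 2.** Take the sets $W$ in order of increasing size. Form $\xi_t=U_{i|D}(B)Z_t$ and $\eta_t=U_{j|D}(B)Z_t$, and choose a finite set of lags for $b_W$.

**Step 3.** Maximize $\sum_t\big[\log a_W(0)-\tfrac12\{a_W(B)\eta_t-b_W(B)\xi_t\}^2\big]$. Up to end effects and a constant, this is the conditional log-likelihood of $\eta$ given $\xi$. Update the filters by (6).

No stage changes a margin fitted at an earlier stage.

## 5 Examples

**Example 2** (Frequency-dependent coherence). Take any two AR(1) margins and $b(z)=1+z$. Then $a(z)=\gamma+z/\gamma$ with $\gamma=(1+\sqrt5)/2$. By (5), the joint model is VAR(2). Its squared coherence is
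$$\frac{2+2\cos\omega}{3+2\cos\omega},$$
which falls from $0.8$ at frequency zero to $0$ at frequency $\pi$.

**Example 3** (Range of correlation). Take standardized AR(1) margins with coefficients $0.9$ and $-0.9$, as in Example 1 of Zhang et al. (2022). In their diagonal model and its time reversal, the contemporaneous correlation is less than $0.19/1.81\approx0.105$ in absolute value. In their other two cases it is zero.

For an arbitrary stationary coupling, the bound is
$$\frac1{2\pi}\int_{-\pi}^{\pi}\sqrt{f_{11}f_{22}}\,d\omega=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{0.19\,d\omega}{|1-0.81e^{2\mathrm i\omega}|}\approx0.244 .$$
Apply Theorem 1 to $f_{12}=\lambda\sqrt{f_{11}f_{22}}$ with $|\lambda|<1$. Every correlation strictly inside this bound is then attained by a VAR model with exactly these margins.

**Example 4** (Lag-one cross-dependence). Let $f=I+Az+A^Tz^{-1}$, where $A$ is small and has zero diagonal. The margins are white noises. By Theorem 1, $f$ is a limit of VAR densities with white margins that are closed on any chosen vine.

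Now let $d\ge10^7$. For almost every $A$, the squared coherences are nonconstant and $\mathcal Q(C)\not\equiv0$; see Section A.5. By Corollary 1, $f$ is then not a limit of densities with white margins that are closed under all margins.

## 6 Discussion

Margins-first VAR modelling has the flexibility of Sklar's theorem, in the sense of approximation, when closure is required along a vine. Under closure on all margins in high dimensions, raising the joint order does not give this flexibility. Outside a fixed algebraic set, more complex cross-dependence requires proportionally higher univariate orders.

The constants in Theorem 3 have not been optimized. We do not know the smallest dimension in which (P), (C) and (U) conflict, or whether they are compatible for $d=3$. Corollary 1 concerns approximation of the spectral density, and it leaves open whether fully closed models can match any finite set of compatible covariances. All results concern Gaussian copulas, and non-Gaussian dependence may behave differently.

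## Appendix A: Proofs

### A.1 Proof of Theorem 1

Treat the non-singleton sets $W\in\mathcal V$ in order of increasing size. At $W$, with conditioned pair $\{i,j\}$, we change only the cross block between $S_i$ and $S_j$. By the second property of a vine, this affects no set treated earlier. It therefore suffices to achieve closure at $W$ by an arbitrarily small change that preserves lags $|h|\le L$. A small enough change keeps the full matrix positive definite.

Put $E_1=S_i$ and $E_2=S_j$, and let $D$ be the union of the other blocks in $W$. By induction, the current density is closed on $D$, $D\cup E_1$ and $D\cup E_2$. By (F2), equation (4) has Laurent polynomial solutions $U_1,U_2$.

Let $F(b)$ be the cross block given by Lemma 2, and let $F_0$ be the current block. If $b$ is a Laurent polynomial, so is (5), and closure at $W$ holds.

Let $\Theta$ be a small closed ball about zero in the finite-dimensional space of Laurent polynomial blocks with lags $|h|\le L$. For $\theta\in\Theta$, put $b_\theta=F^{-1}(F_0+\theta)$. This family is compact in $\mathcal W$, so its truncations $b_\theta^{(N)}$ to lags $|h|\le N$ converge uniformly in $\theta$. Hence
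$$E_N(\theta)=F(b_\theta^{(N)})-F_0-\theta$$
is continuous and tends to zero uniformly on $\Theta$.

Let $\Pi$ denote truncation to lags $|h|\le L$. For large $N$, the map $\theta\mapsto-\Pi E_N(\theta)$ sends $\Theta$ into itself. At a Brouwer fixed point we have $\Pi\{F(b_\theta^{(N)})-F_0\}=0$. The change is as small as desired if $\Theta$ is small and $N$ is large. ∎

### A.2 Zeros and poles

In Sections A.2–A.4, $f$ has AR($k$) margins and is closed on all pairs and triples. Its entries are then rational functions of $z$.

For a rational function $g$, let $v_\zeta(g)$ be its order of vanishing at $\zeta\in\mathbb C\cup\{\infty\}$, negative at a pole. Let $\operatorname{pol}(g)$ be its number of poles in $\mathbb C\setminus\{0\}$, counted with multiplicity. Since the orders sum to zero,
$$v_0(g)+v_\infty(g)\le\operatorname{pol}(g)\qquad\text{if } g\not\equiv0. \tag{A.1}$$

Let $R$ have entries $r_{ij}=\phi_if_{ij}\phi_j^*$, with $\phi_i$ as in Section 4. Then $r_{ii}=1$ and $r_{ji}(z)=r_{ij}(1/z)$. On the circle, $R$ is $C$ conjugated by $\operatorname{diag}(\phi_i/|\phi_i|)$, so the two matrices have the same cycle products.

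For $|S|\le3$, put
$$\delta_S=\det R_S=\frac{\prod_{i\in S}P_i}{P_S},\qquad x_{ij}=r_{ij}r_{ji}=1-\delta_{ij},\qquad c_{ijl}=r_{ij}r_{jl}r_{li}.$$
Expanding the $3\times3$ determinant gives
$$c_{ijl}+c_{jil}=\delta_{ijl}-\delta_{ij}+x_{il}+x_{jl},\qquad c_{ijl}\,c_{jil}=(1-\delta_{ij})\,x_{il}x_{jl}. \tag{A.2}$$
For $\zeta\ne0,\infty$, let $\mu_S(\zeta)=v_\zeta(P_S)\ge0$. Then $\sum_\zeta\mu_S(\zeta)=2n_S$. We record three facts.

**(a)** *At $\zeta\ne0,\infty$, every minor of $f_S$ or $R_S$ has pole order at most $\mu_S(\zeta)$.*

By Jacobi's identity, a minor of $f_S$ is, up to sign, a minor of the Laurent polynomial matrix $f_S^{-1}$ divided by $P_S$. Passing to $R_S$ multiplies it by a Laurent polynomial.

**(b)** *We have $n_{ij}\le n_{ijl}\le n_{ij}+n_{il}+n_{jl}$.*

For the first inequality, apply (a) to the minor $1/P_{ij}$ and sum over $\zeta$. For the second, write
$$1/P_{123}=f_{11}/P_{23}+f_{22}/P_{13}+f_{33}/P_{12}-2f_{11}f_{22}f_{33}+f_{12}f_{23}f_{31}+f_{21}f_{32}f_{13}.$$
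By (a), each term has pole order at most $\mu_{12}+\mu_{13}+\mu_{23}$.

**(c)** *At each of $0$ and $\infty$,*
$$v(\delta_S)\ge n_S-|S|k,\qquad v(x_{ij})\ge-2k,\qquad v(c_{ijl})\ge-3k .$$
*If $n_{ij}>2k$, then $v(x_{ij})=0$. If $x_{ij}\not\equiv0$, then $v(x_{ij})\le2k$.*

The bound on $\delta_S$ follows from its definition, and it gives the lower bound on $x_{ij}$ and the case $n_{ij}>2k$. By (A.2), $c_{ijl}$ is a root of a monic quadratic whose other coefficients have orders at least $-3k$ and $-6k$. Finally, $x_{ij}=(P_{ij}-P_iP_j)/P_{ij}$. A nonzero polynomial in $z+1/z$ has order at most zero at $0$ and $\infty$, so $v(x_{ij})\le n_{ij}$. This covers the remaining case $n_{ij}\le2k$.

For $c=c_{ijl}$ or $c=c_{jil}$, the relations (A.2) also give
$$(c-x_{il})(c-x_{jl})=(\delta_{ijl}-\delta_{ij})\,c+\delta_{ij}x_{il}x_{jl}.$$
By (b) and (c), the right side has order at least $n_{ij}-6k$ at infinity. Therefore
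$$v_\infty(c-x)\ge n_{ij}/2-3k\qquad\text{for some } x\in\{x_{il},x_{jl}\}. \tag{A.3}$$

**Lemma A.1.** *If $f$ is non-degenerate and $i,j,l,l'$ are distinct, then*
$$n_{ij}\le4(n_{il}+n_{jl}+n_{il'}+n_{jl'})+28k .$$

*Proof.* We may assume $n_{ij}>2k$. Put $w=r_{jl}r_{li}r_{il'}r_{l'j}$, so that $c_{ijl}c_{jil'}=x_{ij}w$. By (c), $w$ has order at least $-6k$ at $0$ and at $\infty$.

Choose $x$ for $c_{ijl}$ and $x'$ for $c_{jil'}$ by (A.3). The function
$$g=w-xx'=\delta_{ij}w+(c_{ijl}-x)\,c_{jil'}+x\,(c_{jil'}-x')$$
satisfies $v_\infty(g)\ge n_{ij}/2-8k$ and $v_0(g)\ge-6k$. By non-degeneracy, $g\not\equiv0$. Applying (a) to $w-xx'$ gives
$$\operatorname{pol}(g)\le2(n_{il}+n_{jl}+n_{il'}+n_{jl'}).$$
The result follows from (A.1). ∎

### A.3 Proof of Theorem 2

Relabel so that $n_{14}\ge n_{24}\ge n_{34}$, and put $N=k+n_{12}+n_{13}+n_{23}$. All implied constants are absolute. We use the identity
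$$c_{412}\,c_{423}\,c_{431}=c_{123}\,x_{14}x_{24}x_{34}. \tag{A.4}$$

Fix $s\in\{2,3\}$, and write $g\approx g'$ if $v_\infty(g-g')\ge n_{s4}/2-O(k)$. By (c), such approximations can be substituted in the products in (A.4). Also by (c), $x_{i4}\approx1$ for $i\le s$.

Each triple on the left of (A.4) contains a pair $\{i,4\}$ with $i\le2$. Apply (A.3) to that pair, replacing the cycle product by one of the other two squared coherences of the triple. Then replace each $x_{i4}$ with $i\le s$ by $1$. This gives
$$c_{123}\,g_1\approx g_2 .$$
If $s=3$, then $g_1=1$ and $g_2$ is a product of at most three factors from $\{x_{12},x_{13},x_{23}\}$. If $s=2$, then $g_1=x_{34}$, and $x_{34}$ may also occur in $g_2$.

By non-degeneracy, $c_{123}g_1-g_2\not\equiv0$. Its order at zero is at least $-O(k)$. By (a), it has $O(N)$ poles in $\mathbb C\setminus\{0\}$ when $s=3$, and $O(N+n_{34})$ when $s=2$. So (A.1) gives first $n_{34}=O(N)$ and then $n_{24}=O(N)$. Lemma A.1 now gives $n_{14}=O(N)$. ∎

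### A.4 Proof of Theorem 3

Two more lemmas are needed. The first bounds the poles in the rows of a triple. For $\zeta\ne0,\infty$, let $p_{ij}(\zeta)\ge0$ be the pole order of $r_{ij}$. For a triple $S$, put
$$h_S(\zeta)=\sum_{i\in S}\ \max_{j\in S\setminus\{i\}}p_{ij}(\zeta).$$

**Lemma A.2.** *For $S=\{i,j,l\}$,*
$$\sum_\zeta h_S(\zeta)\le\tfrac35\,(n_{ij}+n_{il}+n_{jl}+3n_{ijl}).$$

*Proof.* Take $S=\{1,2,3\}$, fix $\zeta$, and write $\mu=\mu_S(\zeta)$. Place
$$p_{12},\ p_{13},\ p_{23},\ p_{21},\ p_{31},\ p_{32}$$
in this order at the vertices of a hexagon, and let $\tau$ be their sum. Neighbouring entries share a row or a column.

Let $H$ be the sum, over the six sides, of the larger endpoint value. Since $p_{ji}(\zeta)=p_{ij}(1/\zeta)$, we have $H=h_S(\zeta)+h_S(1/\zeta)$.

Any two non-neighbouring values have sum at most $\mu$. If one of them is zero, this follows directly from (a). Otherwise their sum is the pole order of a product $r_{ij}r_{ji}=1-\delta_{ij}$, or of a product $r_{ij}r_{jl}$, which differs from $r_{il}$ by a $2\times2$ minor. In both cases (a) applies. The same argument for pairs gives $p_{ij}+p_{ji}\le\mu_{ij}$, so
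$$\tau\le\mu_{12}+\mu_{13}+\mu_{23}.$$
Pairing opposite sides of the hexagon gives $H\le3\mu$.

We claim also that $H\le\tau+\mu$. For $\ell\ge1$, let $\alpha_\ell$ be the number of arcs formed by the vertices with value at least $\ell$. Put $\alpha_\ell=0$ if there are none or all six qualify. The number of sides touching these vertices is their number plus $\alpha_\ell$. Thus $H=\tau+\sum_\ell\alpha_\ell$. There are two cases.

*Case (i): all $\alpha_\ell\le2$.* Let $p$ be the largest value, and let $\ell_2$ be the highest level with two arcs, or zero if there is no such level. Then $\sum_\ell\alpha_\ell\le p+\ell_2$. If $\ell_2>0$, a vertex of value $p$ has a non-neighbour of value at least $\ell_2$. Hence $p+\ell_2\le\mu$ in all cases.

*Case (ii): some $\alpha_\ell=3$.* Three alternate vertices, say $p_{12},p_{23},p_{31}$, then strictly exceed all the other three. Every arc at every level contains one of them, so
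$$\sum_\ell\alpha_\ell\le p_{12}+p_{23}+p_{31}.$$
This sum is the pole order of $c_{123}$, and it exceeds that of $c_{213}$. It is therefore the pole order of $c_{123}+c_{213}$, which is at most $\mu$ by (A.2) and (a).

This proves the claim. Combining the two bounds on $H$,
$$H\le\tfrac25(3\mu)+\tfrac35(\tau+\mu)\le\tfrac35(\mu_{12}+\mu_{13}+\mu_{23}+3\mu).$$
Sum over $\zeta$ and divide by two. ∎

**The auxiliary polynomials.** Put $q=d-1$ and $m=q-2$. Consider variables $X_{ij}$ for $i\ne j$ in $\{1,\dots,q\}$, together with variables $y_i$ and $u_{ij},w_{ij}$ for $i<j$. Impose the relations
$$X_{ij}+X_{ji}=w_{ij}-u_{ij}+y_i+y_j,\qquad X_{ij}X_{ji}=(1-u_{ij})\,y_iy_j. \tag{A.5}$$
Denote the right sides by $\sigma$ and $\pi$.

For $e,e'\le m$, the relations $X_{ij}^2=\sigma X_{ij}-\pi$ and $X_{ji}=\sigma-X_{ij}$ give
$$X_{ij}^eX_{ji}^{e'}=G_0+G_1X_{ij}.$$
Here $G_0,G_1$ are integer polynomials in $(\sigma,\pi)$ of degrees at most $m$ and $m-1$. To see this, extract $\pi^{\min(e,e')}$ and use induction on $|e-e'|$.

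Let
$$\Lambda=\{(s,t,\epsilon):\ s,t\ge0,\ \epsilon\in\{0,1\},\ s+t+\epsilon\le m\},\qquad |\Lambda|=(m+1)^2 .$$
A *multi-index* $\beta$ assigns an element of $\Lambda$ to each pair $i<j$. Fix the above reduction for each monomial and extend it linearly. Every polynomial $Q(X)$ of degree at most $m$ in each variable then has an expansion
$$Q(X)=\sum_\beta g_\beta(y)\prod_{i<j}u_{ij}^{s_{ij}}w_{ij}^{t_{ij}}X_{ij}^{\epsilon_{ij}}, \tag{A.6}$$
valid whenever (A.5) holds. Each $g_\beta$ depends linearly on $Q$, and it has degree at most $m(q-1)<q^2$ in each $y_i$.

A sequence of $q-1$ nonnegative integers is a *parking function* if its $s$th smallest term is at most $s-1$ for every $s$. There are $q^{q-2}$ of these (Konheim and Weiss, 1966), and their terms are at most $m$. For a parking function $(e_j)$ and any numbers $p_j\ge0$, the rearrangement inequality gives
$$\sum_je_jp_j\le\sum_s(s-1)\,p_{(s)}=\sum_{j<l}\max(p_j,p_l), \tag{A.7}$$
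where $p_{(1)}\le p_{(2)}\le\cdots$ are the ordered values.

**Lemma A.3.** *Let $\mathcal B$ contain less than a fraction $q^{-7q}$ of all multi-indices. There is a nonzero integer polynomial $Q_{\mathcal B}(X)$ such that:*

1. *in each monomial $\prod X_{ij}^{e_{ij}}$, every row $(e_{ij})_{j\ne i}$ is a parking function;*
2. *all its monomials have the same row sums $\rho_i$ and the same column sums $\gamma_i$ of exponents;*
3. *$g_\beta=0$ in (A.6) for all $\beta\in\mathcal B$.*

*Proof.* There are $q^{q(q-2)}$ exponent arrays satisfying the first condition. Each of their $2q$ row and column sums takes fewer than $q^2$ values. So at least $q^{q(q-6)}$ arrays share the same sums. Take the coefficients of these monomials as unknowns.

There are $(m+1)^{q(q-1)}\le q^{q(q-1)}$ multi-indices, and each $g_\beta$ has at most $q^{2q}$ coefficients. The third condition therefore consists of fewer than
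$$q^{-7q}\,q^{q(q-1)}\,q^{2q}=q^{q(q-6)}$$
homogeneous linear equations with integer coefficients. A nonzero integer solution exists. ∎

**Definition of $\mathcal Q$.** Fix one $Q_{\mathcal B}$ for each of the finitely many admissible sets $\mathcal B$. Let $\mathcal Q$ be the product of:

- all these polynomials, evaluated on each principal $q\times q$ submatrix;
- the polynomials expressing the identities excluded by non-degeneracy.

This polynomial is nonzero and depends only on $d$. Conjugating the matrix by a diagonal matrix multiplies each factor by a nonzero scalar; for $Q_{\mathcal B}$ this follows from the second condition of Lemma A.3. Thus the hypothesis of Theorem 3 implies that $f$ is non-degenerate and that no factor vanishes identically on $R$.

Put $\bar n=\max_{i\ne j}n_{ij}$, and suppose for a contradiction that $\bar n>10^5k$.

**Step 1: choice of a reference series.** For each index $u$, let $A_u$ be the sum of $n_S$ over the triples $S$ containing $u$.

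Take a pair $\{u,u'\}$ attaining $\bar n$, and average Lemma A.1 over all pairs of the other $q-1$ indices. This gives
$$\sum_{l\ne u,u'}(n_{ul}+n_{u'l})\ge(q-1)(\bar n-28k)/8 .$$
One of the two indices, say $u$, accounts for at least half of this sum. By (b), $n_{uij}\ge(n_{ui}+n_{uj})/2$. Hence
$$A_u\ge\frac{q-1}2\sum_{l\ne u}n_{ul}\ge\frac{(q-1)^2(\bar n-28k)}{32}\ge\frac{q^2\bar n}{33}.$$

Give the label $0$ to an index that maximizes $A_u$, and label the others $1,\dots,q$ in their original order. Then
$$T:=\sum_{1\le i<j\le q}(n_{ij}+n_{0ij})\ge A_0\ge q^2\bar n/33. \tag{A.8}$$

**Step 2: choice of the polynomial.** Give each multi-index the weight
$$\operatorname{wt}(\beta)=\sum_{i<j}(s_{ij}n_{ij}+t_{ij}n_{0ij}),$$
and let $\mathcal B=\{\beta:\operatorname{wt}(\beta)<0.305\,mT\}$.

Under the uniform distribution on $\Lambda$, both $s$ and $t$ have mean
$$\frac{m(2m+1)}{6(m+1)}\ge0.333\,m .$$
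For uniform $\beta$, the weight therefore has mean at least $0.333\,mT$. Its summands are independent and, by (b), lie in $[0,m\,n_{0ij}]$. Also by (b), $\sum_{i<j}n_{0ij}^2\le3\bar nT$.

By the inequality of Hoeffding (1963) and (A.8), the fraction of multi-indices in $\mathcal B$ is at most
$$\exp\Big\{-\frac{2(0.028)^2\,T}{3\bar n}\Big\}\le\exp\{-1.5\cdot10^{-5}q^2\}<q^{-7q}.$$
The last inequality holds for $q\ge10^7-1$. So $\mathcal B$ is admissible. Put $Q=Q_{\mathcal B}$ and
$$g=Q\big((r_{ij})_{1\le i\ne j\le q}\big).$$
By hypothesis, $g\not\equiv0$.

**Step 3: zeros at $0$ and $\infty$.** By (A.2), the relations (A.5) hold for
$$X_{ij}=c_{0ij},\qquad y_i=x_{0i},\qquad u_{ij}=\delta_{ij},\qquad w_{ij}=\delta_{0ij}.$$
Apply (c) to (A.6), at either $0$ or $\infty$. Each coefficient $g_\beta(y)$ has order at least $-2kmq^2$. The accompanying product has order at least $\operatorname{wt}(\beta)-\frac32kmq^2$. Only multi-indices outside $\mathcal B$ occur, so
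$$v\big(Q((c_{0ij}))\big)\ge0.305\,mT-3.5\,kmq^2 .$$

Since $c_{0ij}=r_{0i}r_{ij}r_{j0}$, the second condition of Lemma A.3 gives
$$Q((c_{0ij}))=g\,\prod_{i=1}^qr_{0i}^{\rho_i}r_{i0}^{\gamma_i}.$$
For each of $r_{0i}$ and $r_{i0}$, the sum of the orders at $0$ and $\infty$ equals $v_\infty(x_{0i})$. By (c), this is at most $2k$. As $\sum_i(\rho_i+\gamma_i)\le2mq^2$, we obtain
$$v_0(g)+v_\infty(g)\ge0.61\,mT-11\,kmq^2. \tag{A.9}$$

**Step 4: poles.** Apply (A.7) to each row of each monomial of $Q$. The pole order of $g$ at $\zeta\ne0,\infty$ is at most $\sum_Sh_S(\zeta)$, where $S$ runs over the triples in $\{1,\dots,q\}$. Each pair lies in $q-2$ such triples, so Lemma A.2 gives
$$\operatorname{pol}(g)\le\tfrac35\Big\{(q-2)\sum_{1\le i<j\le q}n_{ij}+3\sum_Sn_S\Big\}.$$
The sum $A_1+\cdots+A_q$ counts each of these triples three times, and each triple containing $0$ twice. By the maximality of $A_0$,
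$$3\sum_Sn_S=\sum_{l=1}^qA_l-2A_0\le(q-2)A_0 .$$
Since $m=q-2$, it follows that
$$\operatorname{pol}(g)\le0.6\,mT. \tag{A.10}$$

**Step 5: conclusion.** By (A.1), (A.9) and (A.10), we have $T\le1100\,kq^2$. Then (A.8) gives $\bar n\le36300\,k$, which contradicts $\bar n>10^5k$. ∎

### A.5 Proof of Corollary 1

Pass to a subsequence $f^{(\nu)}\to f$ that converges almost everywhere. Suppose that $\mathcal Q(C)\not\equiv0$. By continuity it is nonzero on an arc, so $\mathcal Q(C^{(\nu)})\not\equiv0$ for large $\nu$.

By Theorem 3 and (1), $|C_{ij}^{(\nu)}|^2=F_\nu/G_\nu$ for polynomials $F_\nu,G_\nu$ in $\cos\omega$ of degree at most $10^5k$. Normalize their joint coefficient vector to have length one, and take a convergent subsequence. The limit satisfies $G\,|C_{ij}|^2=F$ with $(F,G)\ne(0,0)$. Hence $G\ne0$, which proves the first assertion.

Now fix the margins. The set of limits is closed in $\mathcal W$, so it remains to show that it has empty interior.

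Add $Az+A^Tz^{-1}$ to a given density, where $A$ is real with zero diagonal. At $z_0=e^{\mathrm i\pi/4}$, the off-diagonal entries of $C(z_0)$ are an affine function of those of $A$. This function is invertible over $\mathbb C$, because $z_0^2-z_0^{-2}\ne0$. Therefore $\mathcal Q(C(z_0))$ is a nonzero polynomial in $A$, and it is nonzero for almost every small $A$.

The condition $\mathcal Q(C(z_0))\ne0$ is open. While preserving it, replace $f_{12}$ by a nearby nonzero Laurent polynomial plus $\varepsilon z^N$, with $\varepsilon$ small and $N$ large, and change $f_{21}$ accordingly. Then $|C_{12}|^2=|f_{12}|^2P_1P_2$ is a polynomial in $\cos\omega$ of degree greater than $10^5k$. By the first assertion, the resulting density is not a limit of members of $\mathcal C_k$. ∎
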